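# Coordination through Echoing: A Short Proof of Agostini's Tractability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agostini's theorem on meaning negotiation says that for every uniformly computable collection of self-centered computable agents, some computable agent coordinates with all its members. We show that an agent who repeats the last literal he has heard is enough. The verification takes a few lines and involves no simulation of other agents and no satisfiability test. We make two conventions explicit. Success may be counted from the very first move, as in the original proof; the theorem is false otherwise. A computable class of structures is one whose members can be listed by an algorithm; two other readings are also covered.

## 1 Introduction

In the paradigm of [Ago02], two agents exchange first-order literals forever. They coordinate if each ends up describing a structure from his own stock, and every finite part of that description can be realized in the other's stock. An agent is *self-centered* if his moves describe one of his own structures whatever his partner does. The main result, Theorem (17) of [Ago02], provides a single computable partner for any uniformly computable collection of self-centered computable agents.

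The original proof builds this partner by induction. At each stage it simulates agents of the collection on the history of play and selects one to follow by tests of unsatisfiability. It then argues that the resulting moves describe the right structure.

None of this machinery is needed. A self-centered agent hands over a complete description by himself, and the criterion of success does not notice a delay. His partner can therefore hand the description back. The resulting strategy is the same for all collections, and uniformity serves only to make the partner's stock of structures computable.

We prove the full statement of the theorem under two conventions. First, success may be counted from the first move, which repairs an off-by-one slip in the notation of [Ago02]. Second, the term "computable class," undefined there, means an effectively listable class.

Section 2 gives the idea, and Section 3 the definitions. The proof consists of Proposition (5) in Section 4 and the short deduction of Theorem (7) in Section 5. Section 5 also examines the two conventions. Sections 6 and 7 contain related work and a summary.

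## 2 A Game of Echoes

Suppose that a source is describing a linear order to a seeker, and that they move simultaneously. The seeker opens with a triviality and afterwards stays one step behind.

| Round | 0 | 1 | 2 | 3 | … |
|---|---|---|---|---|---|
| Source | $v_0Rv_1$ | $\neg v_9Rv_8$ | $v_3Rv_3$ | $v_7Rv_{22}$ | … |
| Seeker | $v_0\doteq v_0$ | $v_0Rv_1$ | $\neg v_9Rv_8$ | $v_3Rv_3$ | … |

The seeker never works out which order is meant. Still, if the first row is a complete description of some structure, then the second row is a complete description of the same structure.

## 3 The Paradigm

The notions in this section come from [Ago02].

**Note on Notation.** Let $N=\{0,1,2,\dots\}$. For a sequence $\zeta$, we write $\zeta|_n$ for its first $n$ terms, $\zeta^{(s)}$ for the tail $\zeta_s,\zeta_{s+1},\dots$, and $range(\zeta)$ for its set of terms. The empty sequence is $\emptyset$, and juxtaposition denotes concatenation.

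### 3.1 A First-Order Framework

Fix a computable first-order language with equality $\doteq$ and variables $v_0,v_1,\dots$. Let $\mathcal L_{basic}$ be its set of literals, and $SEQ$ the set of finite sequences of literals. An assignment $h$ to a countable structure $\mathcal S$ is *complete* if it is onto the domain. The *basic diagram* of $\mathcal S$ under such an $h$ is $\{\beta\in\mathcal L_{basic}\mid \mathcal S\models\beta[h]\}$. A sequence of literals is *satisfiable in* $\mathcal S$ if some assignment to $\mathcal S$ makes all its terms true.

### 3.2 Environments

(1) DEFINITION: An *environment for* $\mathcal S$ is an infinite sequence of literals whose range is the basic diagram of $\mathcal S$ under some complete assignment.

### 3.3 Basic components

(2) DEFINITION: A *basic agent* $\langle\Psi,\mathbf A\rangle$ consists of an *ability* $\Psi:SEQ\to\mathcal L_{basic}$ and a nonempty class $\mathbf A$ of countable structures, his *background world*. When $\Psi$ plays against $\Phi$, their *response sequences* $\overline\Psi$ and $\overline\Phi$ are given by
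$$\overline\Psi_n=\Psi(\overline\Phi|_n),\qquad \overline\Phi_n=\Phi(\overline\Psi|_n)\qquad(n\in N).$$
The agent $\langle\Psi,\mathbf A\rangle$ is *self-centered* if, against every ability $\Phi$, the sequence $\overline\Psi$ is an environment for some member of $\mathbf A$.

(3) DEFINITION: Basic agents $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$ *m-coordinate* if there are $s,t\in N$ such that:

- (a) $\overline\Psi^{(s)}$ is an environment for some member of $\mathbf A$;
- (b) $\overline\Phi^{(t)}$ is an environment for some member of $\mathbf B$;
- (c) each finite initial segment of $\overline\Psi^{(s)}$ is satisfiable in some member of $\mathbf B$, and each finite initial segment of $\overline\Phi^{(t)}$ is satisfiable in some member of $\mathbf A$.

We allow $s=t=0$. The tail notation printed in [Ago02] always discards at least one move, but the proof of Theorem (17) there infers success from the undiminished response sequences, as we do. Example (8) below shows that this reading is necessary.

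## 4 Competence of the Echo

(4) DEFINITION: The *echo* is the ability $E$ given by
$$E(\emptyset)=(v_0\doteq v_0),\qquad E(\sigma\beta)=\beta\qquad(\sigma\in SEQ,\ \beta\in\mathcal L_{basic}).$$

(5) PROPOSITION: If $\langle\Psi,\mathbf A\rangle$ is self-centered and $\mathbf A\subseteq\mathbf B$, then $\langle\Psi,\mathbf A\rangle$ and $\langle E,\mathbf B\rangle$ m-coordinate.

*Proof of Proposition (5):* Let $\Psi$ play against $E$. By self-centeredness, $\overline\Psi$ is an environment for some $\mathcal A\in\mathbf A$. By the definition of the echo,
$$\overline E=(v_0\doteq v_0)\,\overline\Psi.$$
Every basic diagram contains $v_0\doteq v_0$, so $range(\overline E)=range(\overline\Psi)$. Hence both sequences are environments for $\mathcal A$, and in particular both are satisfiable in $\mathcal A$. Since $\mathcal A$ lies in both $\mathbf A$ and $\mathbf B$, it witnesses (a), (b) and (c) with $s=t=0$. ∎

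## 5 Computable Agents

As in [Ago02], a structure is *computable* if its basic diagram under some computable complete assignment is decidable. An *index* of the structure codes programs for such an assignment and diagram. We call a class of computable structures *computable* if it consists of the structures named by some recursively enumerable set of indices (compare the effective enumerations of [BFS20]).

(6) DEFINITION: A basic agent is *computable* if his ability and his background world are computable. A collection $\Sigma=\{\langle\Psi_i,\mathbf A_i\rangle\mid i\in N\}$ of computable basic agents is *uniformly computable* if programs for $\Psi_i$ and $\mathbf A_i$ can be computed from $i$. It is *$m_c$-tractable* if some computable basic agent m-coordinates with each of its members.

### 5.1 Coordination of uniform classes

(7) THEOREM ([Ago02, Theorem (17)]): If $\Sigma$ is a uniformly computable collection of self-centered computable basic agents, then $\Sigma$ is $m_c$-tractable.

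*Proof of Theorem (7):* Write $\Sigma=\{\langle\Psi_i,\mathbf A_i\rangle\mid i\in N\}$ and put $\mathbf B=\bigcup_i\mathbf A_i$. Dovetailing the enumerations of the $\mathbf A_i$ enumerates $\mathbf B$, and $E$ is computable. So $\langle E,\mathbf B\rangle$ is a computable basic agent. By Proposition (5), he m-coordinates with each member of $\Sigma$. ∎

The proof is now complete; nothing below is used in it. Since the two agents list the same diagram, it also gives the stronger "exact-full" coordination of [Ago02, Definition (5)], in which (c) is required of the entire tails.

Any computable class containing $\bigcup_i\mathbf A_i$ would serve as $\mathbf B$. Thus the theorem also holds under two other natural meanings of "computable class."

- *The class is named by a decidable set of indices.* List indices for $\bigcup_i\mathbf A_i$ as above, padding each one to exceed its predecessors. The resulting list is increasing, so its range is decidable.
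- *Membership is decidable, given an index of a computable structure* (decidability "within" a class, as in [CK06]). Take for $\mathbf B$ the class of all computable structures, for which the decision procedure always answers yes. Under this reading, one agent coordinates with all self-centered computable agents.

### 5.2 Two examples

The first example shows why Definition (3) must allow the whole response sequence to count.

(8) *Example:* Let $\mathcal S$ be the one-element structure with all relations empty. Let $\Psi$ computably list its basic diagram without repetitions, regardless of the partner's moves. The singleton $\{\langle\Psi,\{\mathcal S\}\rangle\}$ satisfies the hypotheses of Theorem (7). However, a tail $\overline\Psi^{(s)}$ with $s\ge1$ contains neither the opening literal nor its complement, so it is not an environment. If a move had to be discarded, no partner could satisfy (a), and the theorem would be false.

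Even under that stricter convention, the proof of Proposition (5) works whenever the opening literal of $\Psi$ recurs in the play against $E$. Discarding both first moves then changes neither range.

The echo is not self-centered, since he repeats contradictions too. The theorem does not ask for a self-centered partner, but the proof in [Ago02] remarks that its partner is one. The second example shows that this cannot be achieved in general.

(9) *Example:* Let the vocabulary consist of unary predicates $P_0,P_1,\dots$. For $X\subseteq N$, let $\mathcal S_X$ be the one-element structure in which $P_k$ holds exactly when $k\in X$. Fix a computable list $\alpha_0,\alpha_1,\dots$ of all atomic formulas. Let $\Psi_X$ play, in round $n$, whichever of $\alpha_n,\neg\alpha_n$ is true in $\mathcal S_X$. The agents $\langle\Psi_F,\{\mathcal S_F\}\rangle$ with $F$ finite are self-centered and form a uniformly computable collection. Suppose that a self-centered $\langle\Phi,\mathbf B\rangle$ m-coordinates with all of them. We show that he is not computable.

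Against $\Psi_F$, clauses (b) and (c) force a tail of $\overline\Phi$ to list the basic diagram of $\mathcal S_F$. The whole of $\overline\Phi$ is an environment, hence consistent, so all its terms are true in $\mathcal S_F$.

Now let $X$ be undecidable, and let $\beta$ be the move of $\Phi$ in round $n$ against $\Psi_X$. Choose a finite $F$ that agrees with $X$ on the subscripts of the predicates in $\alpha_0,\dots,\alpha_{n-1},\beta$. Then $\Phi$ also plays $\beta$ in round $n$ against $\Psi_F$. So $\beta$ is true in $\mathcal S_F$, and therefore in $\mathcal S_X$. By self-centeredness, the response of $\Phi$ to $\Psi_X$ is an environment for a member of $\mathbf B$. All its terms are true in $\mathcal S_X$, so that member is isomorphic to $\mathcal S_X$ and is not computable.

## 6 Related Work

The paradigm, Theorem (7), and the choice of $\mathbf B$ as a union are Agostini's [Ago02]. His proof, the only earlier one known to us, is in the style of Gold's identification by enumeration [Gol67].

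Copying is not a new idea. The echo is the move rule of Rapoport's Tit for Tat [Axe84]. Agostini himself describes an agent who copies a fixed opponent after an initial test, in the argument for Theorem (13) of [Ago02] on the competence of self-centered agents. Our contribution is to observe that unconditional copying replaces the entire construction for Theorem (17). We have not seen the thesis [Ago01] or the manuscript [AM01], to which he refers for the details of Theorem (13).

Learning to coordinate goes back to Montagna and Osherson [MO99]. It was given a first-order form in [AdJM00] and studied further in [CJM+03]. In the Montagna–Osherson game the players must eventually output the same bit *in the same round*, so an echo fails against a player who alternates bits. Definition (3) makes no round-by-round comparison, which is why the echo succeeds here.

## 7 Summary and Future Work

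With success counted from the first move, the echo coordinates with every self-centered agent whose background world is contained in his own. Agostini's theorem follows by taking the union of the background worlds.

The argument also shows that m-coordination with self-centered agents can be achieved without any inductive inference. It would be interesting to determine which collections remain tractable when the seeker must converge to an index of the structure described, or must predict the source's literals.
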